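# Storage Capacity of Weakly Coupled Oscillator Neural Networks for Random Phases on Arbitrary Extensive Firing Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an oscillator neural network with optimal synapses can hold a family of phase patterns as exact fixed points. The spike phases are independent and uniform, but the sets of firing neurons are arbitrary. We assume that there are $O(N)$ patterns, that each supplies order $N$ inputs to every neuron, that the thresholds are of order one, and that the synapses onto each neuron have bounded Euclidean norm. We define a deterministic load $\Lambda$ from the firing sets and prove that storage has a sharp transition at $\Lambda=1$ as $N\to\infty$. It follows that, as the activity level $a$ then tends to zero, no correlations among the firing sets can raise the capacity above $(1+o(1))/(a|\ln a|)$. Every family with the pair statistics of independent firing attains this value. We also obtain the exact capacity region for such families with several activity levels, for both fixed and adjusted thresholds. Finally, we give families that oscillators store with a positive margin, while weakly coupled binary neurons cannot.

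## 1. Introduction

What a neural system gains by using the timing of its spikes is a basic question about neural coding. Associative memory gives it a precise form, because one can ask which patterns a network is able to store. Networks of phase oscillators are the simplest models in which timing is part of the stored information [1].

Nomura and Aoyagi [2, 3] added a silent state to such networks, so that a pattern specifies both which neurons fire and when they fire. Their model was later developed as the threshold phasor memory and related to spiking circuits [4]. Using statistical neurodynamics and simulations, they found that the Hebbian capacity grows as $1/(a|\ln a|)$ at low activity $a$, as it does for binary neurons [5]. The feature they identified as new was that uniformly distributed phases let patterns with different activity levels be stored together.

However, that analysis treats one learning rule and independently firing neurons. Related memories share neurons, and some neurons are used far more often than others. Their observation thus leads to a wider question: given random phases, which families of firing sets can be stored at all?

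Gardner's theory of optimal synapses [6] has been made rigorous [7, 8] and has counterparts for clock neurons [9], correlated inputs [10, 11], Gaussian data of finitely many types [12] and general convex constraints [13]. In these works the patterns come from one or a few statistical ensembles. Arbitrary firing sets lead instead to a random matrix with an arbitrary pattern of zeros. The closest work known to us is that of Bao, Han and Xu [14], who treat message passing and ridge regression for real Gaussian matrices with a general variance profile. They do not obtain a threshold for the exact solvability of constraints.

In this paper we answer the question for weakly coupled networks with $O(N)$ firing sets of extensive size. Capacity is meant in Gardner's sense, as the existence of fixed points with a margin. We make no claim about basins of attraction. The proof uses the self-avoiding cavity iteration of Chen and Tang [15], and the idea of solving a convex problem by a convergent iteration [16, 17]. To pass from approximate to exact storage we hold back some synapses, in the spirit of [18], and bound the Gaussian width of the possible obstructions.

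In the next section we define the load and prove the storage criterion. We then evaluate it for different firing rates and diluted connections. Finally, we find the best and worst families of firing sets and make a comparison with binary neurons.

## 2. Theory for Arbitrary Firing Sets

### 2.1 Model

The network has $N$ neurons, updated by

$$W_i(t+1)=\Theta(|h_i(t)|-H)\frac{h_i(t)}{|h_i(t)|},\qquad h_i(t)=\sum_{j\in\partial i}C_{ij}W_j(t).\tag{1}$$

Here $\Theta$ is the step function with $\Theta(0)=1$, and $\partial i$ is any prescribed set of inputs not containing $i$. The complex matrix $C$ need not be Hermitian.

Let $S_1,\dots,S_P$ be nonrandom sets of neurons, not necessarily distinct. The patterns are $\xi_j^\mu=\mathbf 1\{j\in S_\mu\}e^{\mathrm i\theta_j^\mu}$, with independent uniform phases. Let $h_i^\mu$ be the field in the state $\xi^\mu$, and let $H_\mu$ be the nonrandom threshold used in that state. It may be constant, or it may depend on the firing set, for example through its size.

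We say that $C$ *stores the patterns with margin* $\kappa\in[0,1)$ if, for all $i$ and $\mu$,

$$\overline{\xi_i^\mu}\,h_i^\mu\in[(1+\kappa)H_\mu,\infty)\quad(i\in S_\mu),\qquad |h_i^\mu|<(1-\kappa)H_\mu\quad(i\notin S_\mu).\tag{2}$$

For $\kappa=0$, this says exactly that every pattern is a fixed point. *Weak coupling* means that

$$\sum_j|C_{ij}|^2\le R^2\quad\text{for all } i,\tag{3}$$

where $R$ is arbitrary but independent of $N$. The Hebb rule of [2] has this scaling, with $R^2\approx P/N$. We also assume that, for some constant $A\ge1$,

$$P\le AN,\qquad |S_\mu\cap\partial i|\ge N/A,\qquad 1/A\le(1\pm\kappa)H_\mu\le A.\tag{4}$$

### 2.2 Signal, Noise and Load

Fix a neuron $i$ and put $I_\mu=S_\mu\cap\partial i$. Let $K_\mu\subset\mathbb C$ be the ray in (2) if $i\in S_\mu$, and the closure of the disc in (2) otherwise. Let $g$ be a standard complex Gaussian variable, with $\mathbb E|g|^2=1$, and define

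$$d_\mu(\sigma)=\big(\mathbb E\operatorname{dist}(\sigma g,K_\mu)^2\big)^{1/2}.$$

Thus $d_\mu(\sigma)^2$ equals $\sigma^2\gamma_{\rm on}((1+\kappa)H_\mu/\sigma)$ for a ray and $\sigma^2\gamma_{\rm off}((1-\kappa)H_\mu/\sigma)$ for a disc, where

$$\gamma_{\rm on}(\omega)=\tfrac12+\mathbb E(\omega-\operatorname{Re}g)_+^2,\qquad \gamma_{\rm off}(\omega)=\mathbb E(|g|-\omega)_+^2 .$$

These functions satisfy

$$\tfrac12+\omega^2\le\gamma_{\rm on}(\omega)\le1+\omega^2,\qquad \gamma_{\rm off}(\omega)\le e^{-\omega^2},\qquad \ln\gamma_{\rm off}(\omega)\sim-\omega^2\quad(\omega\to\infty).\tag{5}$$

For an array $b=(b_{\mu j})_{j\in I_\mu}$ of nonnegative numbers, put

$$B_\mu=\sum_{j\in I_\mu}b_{\mu j},\qquad q_j=\sum_{\mu:\,j\in I_\mu}b_{\mu j}^2,\qquad \sigma_\mu^2=\sum_{j\in I_\mu}q_j,\qquad \|b\|^2=\sum_jq_j .$$

One may think of $b_{\mu j}$ as the strength with which pattern $\mu$ is written on synapse $j$. Then $B_\mu$ is its signal, $\sigma_\mu$ is its crosstalk noise, and $d_\mu(\sigma_\mu)$ is the signal needed to overcome that noise. We define the *load* by

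$$\Lambda_i=\inf\big\{\lambda\ge0:\ \text{some } b \text{ with } \|b\|\le R \text{ has } d_\mu(\sigma_\mu)\le\sqrt\lambda\,B_\mu \text{ for all }\mu\big\},\qquad \Lambda=\max_i\Lambda_i.\tag{6}$$

For each $\lambda$ these are convex constraints on $b$, and they do not involve the phases.

**Theorem 1.** *For every $A,R,\varepsilon$ there is $c>0$ such that the following holds for all large $N$, uniformly over the firing sets, connections and thresholds satisfying (4).*

*(a) If $\Lambda\le1-\varepsilon$, then with probability at least $1-e^{-cN}$ some matrix satisfying (3) stores all the patterns with margin $\kappa$.*

*(b) If $\Lambda_i\ge1+\varepsilon$, then with probability at least $1-e^{-cN}$ every matrix satisfying (3) violates at least $cN$ of the conditions (2) at neuron $i$.*

The proof occupies Sections 2.3–2.5. Below, $c$ and $L$ denote positive constants that may depend on fixed parameters, but not on $N$ or the firing sets. All Gaussian variables are centered and circularly symmetric.

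### 2.3 Theoretical Analysis of the Local Fields

Let $K$ be one of the target sets, $d$ the corresponding function, and $D(V)=d(\sqrt V)^2$. Put $r(z)=z-\operatorname{proj}_K z$. We write $\partial$ and $\bar\partial$ for the derivatives with respect to $z$ and $\bar z$.

**Lemma 1.** *(a) The function $d$ is convex, nondecreasing and 1-Lipschitz. If $Z$ is Gaussian with variance $V>0$, then $D'(V)=\mathbb E\,\partial r(Z)\in[0,1]$.*

*(b) Let $Z,Z'$ be jointly Gaussian with variance $V$ and correlation $\varrho\in[0,1]$. Then $\mathbb E\,r(Z)\overline{r(Z')}\ge0$ and*
$$\mathbb E|r(Z)-r(Z')|^2\le D'(V)\,\mathbb E|Z-Z'|^2 .$$

*(c) For every $\eta>0$ there is $s_0(\eta,A)>0$ such that $d(\sigma+s)\le(1+\eta)d(\sigma)+\eta s$ for all $\sigma\ge0$ and $0\le s\le s_0$.*

*Proof.* Convexity and the Lipschitz bound are inherited from the distance to $K$. The map $r$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$. Almost everywhere, its real Jacobian $r'$ is symmetric with eigenvalues in $[0,1]$, and $\partial r=\frac12\operatorname{tr}r'$. Gaussian integration by parts gives $D'(V)=V^{-1}\mathbb E\operatorname{Re}(\bar Zr(Z))=\mathbb E\,\partial r(Z)$, which proves (a).

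Let $r_m$ be the Hermite component of $r(Z)$ of degree $m$. Then $\mathbb E\,r(Z)\overline{r(Z')}=\sum_m\varrho^m\|r_m\|_2^2$, and
$$\sum_m m\|r_m\|_2^2=\tfrac V2\,\mathbb E\operatorname{tr}(r'^{\,2})\le VD'(V).$$
Since $1-\varrho^m\le m(1-\varrho)$, we obtain (b).

If $s\le\eta d(\sigma)$, then (c) follows from the Lipschitz bound. Otherwise $d(\sigma)<s_0/\eta$. For small $s_0$ this forces $K$ to be a disc and $\sigma$ to be small. For discs of radius at least $1/A$, we have $d'(\sigma)\to0$ uniformly as $\sigma\to0$. This proves (c). ∎

We next construct fields that are asymptotically Gaussian, adapting [15]. Take any simple graph with $O(N)$ vertices. Let $G$ be the Hermitian matrix whose entries are $N^{-1/2}$ times independent uniform phases on the edges, and zero elsewhere. For a quantity $Y$ computed from $G$, let $Y^{(u)}$ be its value when all edges at $u$ are deleted, and put $\nabla_uY=Y-Y^{(u)}$.

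Each vertex $u$ carries a number $\tau_u\in[0,1]$ and a function $\varphi_u:\mathbb C\to\mathbb C$. We assume that $\varphi_u(0)$ and the first two real derivatives of $\varphi_u$ are uniformly bounded. The vertex also carries a standard Gaussian $\zeta_u$ and a Gaussian $z_u^0$ of bounded variance. All these variables are independent of each other and of $G$. Define

$$z_u^{t+1}=\tau_u\zeta_u+\sum_vG_{uv}\,\varphi_v\big(z_v^{t,(u)}\big).\tag{7}$$

Let $(Z_u^t)_{t\ge0}$ be the Gaussian process in which $Z_u^0$ has the law of $z_u^0$ and is independent of the later terms, and

$$\mathbb E\,Z_u^{s+1}\overline{Z_u^{t+1}}=\tau_u^2+\sum_v|G_{uv}|^2\,\mathbb E\,\varphi_v(Z_v^s)\overline{\varphi_v(Z_v^t)}.\tag{8}$$

**Lemma 2.** *For fixed times, the following errors tend to zero in $L^2$ as $N\to\infty$, uniformly in all the data and in $u$.*

*(a) If $|\psi_u(0)|\le L$ and $|\psi_u(x)-\psi_u(x')|\le L(1+|x|+|x'|)|x-x'|$, then*
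$$\frac1N\sum_u\big[\psi_u(z_u^s,z_u^t)-\mathbb E\psi_u(Z_u^s,Z_u^t)\big]=o(1).$$

*(b) For $t\ge1$,*
$$\tau_u\zeta_u+\sum_vG_{uv}\varphi_v(z_v^t)=z_u^{t+1}+\Big(\sum_v|G_{uv}|^2\,\mathbb E\,\partial\varphi_v(Z_v^t)\Big)\varphi_u(z_u^{t-1})+o(1).$$

*Proof.* We first show that, for every graph, distinct vertices $u,v,l$ and fixed $p\ge2$,

$$\|z_u^t\|_p=O(1),\qquad\|\nabla_vz_u^t\|_p=O(N^{-1/2}),\qquad\|\nabla_v\nabla_lz_u^t\|_p=O(N^{-1}).\tag{9}$$

This is clear for $t=0$. The bounds pass from $z$ to $\varphi(z)$, because $\varphi$ is Lipschitz and
$$|\nabla_v\nabla_l\varphi(z)|\le L|\nabla_v\nabla_lz|+L|\nabla_vz^{(l)}|\,|\nabla_lz^{(v)}|.$$
In (7), row $u$ of $G$ is independent of the factors that multiply it. Conditional use of Khintchine's inequality therefore gives the required bounds for the sum over the vertices that are not being deleted. The summand indexed by $v$ is unchanged by $\nabla_v$. It is $O(N^{-1/2})$, and it becomes $O(N^{-1})$ after applying $\nabla_l$. The summand indexed by $l$ is treated in the same way. This proves (9) by induction.

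We prove (a) by induction on the larger time, the case of time zero being immediate. For $u\ne v$, replace $z_u$ by $z_u^{(v)}$ and $z_v$ by $z_v^{(u)}$, at a cost $O(N^{-1/2})$. Condition on all variables not attached to $u$ or $v$. The two fields are then independent. At positive times, each is a Gaussian plus a sum of independent rotation-invariant terms of order $N^{-1/2}$. By (9) and the induction hypothesis, the conditional covariances differ from (8) by $o(1)$. Lyapunov's central limit theorem shows that the fields are asymptotically independent, with the laws of $Z_u$ and $Z_v$. By the moment bounds (9), the mean square of the average in (a) tends to zero.

For (b), we must evaluate $\sum_vG_{uv}\nabla_u\varphi_v(z_v^t)$. From (7),
$$\nabla_uz_v^t=G_{vu}\varphi_u(z_u^{t-1,(v)})+e_v,\qquad e_v=\sum_{l\ne u}G_{vl}\nabla_u\varphi_l(z_l^{t-1,(v)}).$$
Expand $\varphi_v$ about $z_v^{t,(u)}$, and replace $\varphi_u(z_u^{t-1,(v)})$ by $f=\varphi_u(z_u^{t-1})$. By (9), the total error is $O(N^{-1/2})$. What remains is
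$$f\sum_v|G_{uv}|^2\partial\varphi_v(z_v^{t,(u)})+\bar f\sum_vG_{uv}^2\,\bar\partial\varphi_v(z_v^{t,(u)})+\sum_vU_v,\qquad U_v=G_{uv}\,\varphi_v'(z_v^{t,(u)})[e_v].$$
By (a) and (9), the first sum gives the stated coefficient. The second is $O(N^{-1/2})$, since its terms are conditionally independent and centered.

In $U_v$, the factor multiplying $G_{uv}$ does not depend on $G_{uv}$. Neither does $U_l^{(v)}$ for $l\ne v$. Averaging over $G_{uv}$ or $G_{ul}$ therefore gives
$$\mathbb E\,U_v\overline{U_l}=\mathbb E\,(\nabla_lU_v)\overline{(\nabla_vU_l)}.$$
By (9), $\|e_v\|_p=O(N^{-1/2})$ and $\|\nabla_le_v\|_p=O(N^{-1})$. Hence $\|U_v\|_2=O(N^{-1})$ and $\|\nabla_lU_v\|_2=O(N^{-3/2})$. It follows that $\mathbb E|\sum_vU_v|^2=O(N^{-1})$. ∎

### 2.4 Minimal Error of the Local Fields

We return to neuron $i$. For $j\in\partial i$, put $X_{\mu j}=\overline{\xi_i^\mu}\xi_j^\mu$ if $i\in S_\mu$, and $X_{\mu j}=\xi_j^\mu$ otherwise. The nonzero entries of $X$ are independent uniform phases. With $w_j=C_{ij}$, the conditions (2) become $(Xw)_\mu\in K_\mu$, apart from the strictness of the disc condition.

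For the passage to exact storage, we need to perturb the fields by independent standard Gaussians $\zeta_\mu$. For fixed $\tau\in[0,1]$, define

$$\mathcal E_\tau=\min_{\|w\|\le R}\frac1N\sum_\mu\operatorname{dist}\big((Xw)_\mu+\tau\zeta_\mu,K_\mu\big)^2,$$

$$\Psi_\tau=\min_{\|b\|\le R}\frac1N\sum_\mu\Big(d_\mu\big(\sqrt{\sigma_\mu^2+\tau^2}\big)-B_\mu\Big)_+^2 .$$

**Proposition 1.** *Uniformly over the sets $I_\mu$, with no lower bound on their sizes, $\mathbb E\mathcal E_\tau-\Psi_\tau\to0$. Moreover,*

$$\mathbb E\exp\big(sN(\mathcal E_\tau-\mathbb E\mathcal E_\tau)\big)\le\exp(Ls^2N)\qquad(|s|\le c).\tag{10}$$

*Proof.* **Concentration.** Let $\mathcal E^{[\mu]}$ be the minimum with pattern $\mu$ omitted, and let $w^{[\mu]}$ be its minimizer of least norm. Then
$$0\le N(\mathcal E_\tau-\mathcal E^{[\mu]})\le\big(A+|(Xw^{[\mu]})_\mu+\tau\zeta_\mu|\big)^2 .$$
Given the other rows, the right side is uniformly subexponential. Reveal the rows, together with their $\zeta_\mu$, one at a time. Since $\mathcal E^{[\mu]}$ does not depend on row $\mu$, the martingale increments of $N\mathcal E_\tau$ are conditionally subexponential. This gives (10).

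It remains to prove convergence in probability. We may assume $\tau>0$, because $\sqrt{\mathcal E_\tau}$ and $\sqrt{\Psi_\tau}$ differ from their values at zero by at most $\tau\|\zeta\|/\sqrt N$ and $\tau\sqrt A$.

Replace the norm constraints by the penalties $\rho\|w\|^2$ and $\rho\|b\|^2$, and call the resulting minima $F(\rho)$ and $\Phi(\rho)$. Both problems are convex, so
$$\mathcal E_\tau=\sup_{\rho>0}\big(F(\rho)-\rho R^2\big),\qquad\Psi_\tau=\sup_{\rho>0}\big(\Phi(\rho)-\rho R^2\big).$$
The functions $F$ and $\Phi$ are nondecreasing and, with probability tending to one, bounded by a constant. The suprema can thus be approximated on a fixed finite grid. It suffices to show that $F(\rho)-\Phi(\rho)\to0$ in probability for each $\rho>0$.

**The deterministic minimum.** Let $b$ attain $\Phi(\rho)$. Write $V_\mu=\tau^2+\sigma_\mu^2$, and evaluate $D_\mu$, $D'_\mu$ and $d_\mu=\sqrt{D_\mu}>0$ at this variance. Put $\vartheta_\mu=(d_\mu-B_\mu)_+/d_\mu$.

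Allowing negative entries does not lower the minimum, so the gradient vanishes at $b$. This gives

$$b_{\mu j}=\frac{\vartheta_\mu d_\mu\chi_j}{N},\qquad\frac1{\chi_j}=\rho+\frac1N\sum_{\mu:\,j\in I_\mu}\vartheta_\mu D'_\mu .\tag{11}$$

Set $\chi_\mu=N^{-1}\sum_{j\in I_\mu}\chi_j$. Then $B_\mu=\vartheta_\mu d_\mu\chi_\mu$, whence $\vartheta_\mu=1/(1+\chi_\mu)$. Substitution also gives

$$V_\mu=\tau^2+\frac1N\sum_{j\in I_\mu}\chi_j^2V_j,\qquad\text{where}\quad V_j=\frac1N\sum_{\mu:\,j\in I_\mu}\vartheta_\mu^2D_\mu,\tag{12}$$

and

$$\Phi(\rho)=\frac1N\sum_\mu\vartheta_\mu^2D_\mu+\frac\rho N\sum_j\chi_j^2V_j .\tag{13}$$

We have $\chi_j,\chi_\mu\le1/\rho$. Comparison with $b=0$ bounds $\Phi(\rho)$, and hence all the $V_j$ and $V_\mu$.

**A convergent iteration.** Apply (7) on the bipartite graph of patterns and inputs, with $G_{\mu j}=X_{\mu j}/\sqrt N$ and
$$\varphi_j(z)=\chi_jz,\qquad\varphi_\mu(z)=-\vartheta_\mu r_\mu(z),\qquad\tau_j=0,\qquad\tau_\mu=\tau,\qquad\mathbb E|z_u^0|^2=V_u .$$
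By (8) and (12), $Z_u^t$ has variance $V_u$ at every time. By Lemma 1(b), the time correlations are nonnegative, and $\Delta_u^t=\mathbb E|Z_u^{t+1}-Z_u^t|^2$ satisfies
$$\Delta_\mu^{t+1}=\frac1N\sum_{j\in I_\mu}\chi_j^2\Delta_j^t,\qquad\Delta_j^{t+1}\le\frac1N\sum_{\mu:\,j\in I_\mu}\vartheta_\mu^2D'_\mu\Delta_\mu^t .$$
Suppose that $\chi_j\Delta_j^t\le M$ for all $j$. Then $\Delta_\mu^{t+1}\le M\chi_\mu$. Since $\vartheta_\mu\chi_\mu\le1/(1+\rho)$, equation (11) yields $\chi_j\Delta_j^{t+2}\le M/(1+\rho)$. Thus $\Delta_u^t\to0$ geometrically, at a rate independent of the firing sets.

To use Lemma 2, mollify $\varphi_\mu$, changing it by at most $\delta$ in the supremum norm and preserving its Lipschitz bound. For fixed $t$, the covariances (8) change by amounts that vanish uniformly as $\delta\to0$. So do the coefficients
$$\mathbb E\,\partial\varphi_\mu(Z)=\mathbb E\,\bar Z\varphi_\mu(Z)\big/\mathbb E|Z|^2,$$
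because the denominators are at least $\tau^2$. We take limits in the order $N\to\infty$, $\delta\to0$, $t\to\infty$. For vectors, $\approx$ will mean that the squared distance divided by $N$ vanishes in probability. Lemma 2(a) gives $z^{t-1}\approx z^t\approx z^{t+1}$.

**The random minimum.** Put $x_j=\chi_jz_j^t$, $y_\mu=\varphi_\mu(z_\mu^t)$, $w=x/\sqrt N$ and $h=Xw+\tau\zeta$. At the pattern vertices, Lemma 2(b) gives
$$h_\mu\approx z_\mu^t+\chi_\mu y_\mu\approx z_\mu^t-(1-\vartheta_\mu)r_\mu(z_\mu^t).$$
The last point lies on the segment from $z_\mu^t$ to its projection on $K_\mu$. Hence $r_\mu(h_\mu)\approx\vartheta_\mu r_\mu(z_\mu^t)\approx-y_\mu$. At the input vertices, Lemma 2(b) and (11) give
$$(X^*y)_j/\sqrt N\approx z_j^t-(\chi_j^{-1}-\rho)\chi_jz_j^t=\rho x_j .$$

We use the standard bound $\|X\|\le L\sqrt N$, which holds with probability at least $1-e^{-cN}$ [19]. It follows that $X^*r(h)/\sqrt N+\rho x\approx0$. In other words, the gradient of the penalized objective at $w$ tends to zero. By strong convexity, its value at $w$ differs from $F(\rho)$ by a vanishing amount. By Lemma 2(a), the same value differs from (13) by a vanishing amount. ∎

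### 2.5 Exact Equilibrium States

*Proof of Theorem 1(b).* We first bound $\Psi_0$ from below. Suppose that $\Psi_0\le s^2$. Take a minimizer $b$, put $e_\mu=(d_\mu(\sigma_\mu)-B_\mu)_+$, and define
$$b'_{\mu j}=b_{\mu j}+(e_\mu+s)/|I_\mu| .$$
By (4), $\|b'-b\|\le2As$, so $\sigma'_\mu\le\sigma_\mu+2As$. Also $B'_\mu\ge d_\mu(\sigma_\mu)+s$. For $\eta\le1/(2A)$ and small $s$, Lemma 1(c) gives $d_\mu(\sigma'_\mu)\le(1+\eta)B'_\mu$. Multiplying $b'$ by $R/(R+2As)$, we find
$$\Lambda_i\le(1+\eta)^2(1+2As/R)^2 .$$
This contradicts $\Lambda_i\ge1+\varepsilon$ if $\eta$ and then $s$ are small. Hence $\Psi_0\ge c$.

Deleting at most $\delta N$ patterns lowers $\Psi_0$ by at most $\delta(A+R)^2$. For small $\delta$, Proposition 1 therefore shows that each remaining subfamily has $\mathcal E_0>0$ with probability at least $1-e^{-c'N}$, where $c'$ does not depend on $\delta$. For small enough $\delta$ there are at most $e^{c'N/2}$ such subfamilies. A union bound completes the proof. ∎

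*Proof of Theorem 1(a).* The rows of $C$ can be chosen separately, so by a union bound it suffices to treat one neuron. Multiply the endpoint of every ray by $1+\eta$. This multiplies $d_\mu$ by at most $1+\eta$, since $d_\mu$ is at least that endpoint. Any solution of the new closed constraints, divided by $1+\eta$, satisfies (2). If $\eta=\eta(\varepsilon)$ is small, there is an array $b$ for the new constraints with

$$\|b\|\le(1-\eta)R,\qquad(1+\eta)d_\mu(\sigma_\mu)\le(1-\eta)B_\mu .\tag{14}$$

**Reserved synapses.** There is a nonrandom set $J$ of inputs such that

$$|I_\mu\cap J|\ge\frac{\eta N}{2A}\ \text{ for all }\mu,\qquad\sum_\mu\Big(\sum_{j\in I_\mu\cap J}b_{\mu j}-\eta B_\mu\Big)^2\le R^2 .\tag{15}$$

Indeed, select each input independently with probability $\eta$. The first condition holds with probability tending to one, and the sum in the second has mean at most $\eta R^2$.

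Let $X_1$ consist of the columns outside $J$, and $X_2$ of those in $J$. Apply Proposition 1 to $X_1$ with radius $(1-\eta)R$, using the restriction of $b$ as a trial array. For any $\eta'\le\eta$ and all sufficiently small $\tau$, equations (14), (15) and Lemma 1(c) give
$$\Psi_\tau\le2A\eta'^2\tau^2+2R^2/N .$$
Thus for every $\delta>0$ we can fix $\tau>0$ so that $\Psi_\tau\le\delta^2\tau^2/2$ for large $N$.

Consider the closed convex set
$$\Gamma=\Big\{k-X_1w_1:\ k\in\prod_\mu K_\mu,\ \|w_1\|\le(1-\eta)R\Big\}.$$
Then $N\mathcal E_\tau=\operatorname{dist}(\tau\zeta,\Gamma)^2$. By Jensen's inequality, (10) also holds for the average of $\mathcal E_\tau$ over $\zeta$. Hence, with probability at least $1-e^{-cN}$ over $X_1$,

$$\operatorname{dist}(0,\Gamma)\le\mathbb E_\zeta\operatorname{dist}(\tau\zeta,\Gamma)\le\delta\tau\sqrt N .\tag{16}$$

The first inequality follows from convexity. Fix such an $X_1$.

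**Possible obstructions.** We need $w_2$ with $\|w_2\|\le\eta R$ and $X_2w_2\in\Gamma$. If there is none, the separation theorem gives a unit vector $y$ with

$$\eta R\,\|X_2^*y\|<\inf_{x\in\Gamma}\operatorname{Re}\langle y,x\rangle\le\operatorname{dist}(0,\Gamma)\le\delta\sqrt N .\tag{17}$$

This vector belongs to
$$Y=\{y:\ \|y\|=1,\ \operatorname{Re}\langle y,x\rangle\ge0\text{ for all }x\in\Gamma\},$$
a set that does not depend on $X_2$. We may assume that $Y$ is nonempty.

For $y\in Y$ we have $-\tau\operatorname{Re}\langle y,\zeta\rangle\le\operatorname{dist}(\tau\zeta,\Gamma)$. By (16), the Gaussian width $\mathbb E\sup_{y\in Y}\operatorname{Re}\langle y,\zeta\rangle$ is therefore at most $\delta\sqrt N$. Sudakov's inequality [19] states that a set of width $m$ contains an $s$-net of at most $\exp(Lm^2/s^2)$ points. Thus $Y$ has a $\sqrt\delta$-net of at most $e^{L\delta N}$ points.

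**Removing the obstructions.** For a fixed unit vector $y$, the variables $Q_j=|(X_2^*y)_j|^2$ are independent. They satisfy $\mathbb EQ_j^2\le2$ and, by (15), $\sum_j\mathbb EQ_j\ge\eta N/(2A)$. For independent nonnegative variables, the probability that the sum falls $s$ below its mean is at most $\exp(-s^2/(2\sum_j\mathbb EQ_j^2))$ [20]. Hence $\|X_2^*y\|\ge c_1\sqrt N$ with probability at least $1-e^{-c_1N}$, where $c_1$ depends only on $\eta$ and $A$.

For small $\delta$, this holds on the whole net with probability at least $1-e^{-c_1N/2}$. Together with $\|X_2\|\le L\sqrt N$, it gives
$$\inf_{y\in Y}\|X_2^*y\|\ge(c_1-L\sqrt\delta)\sqrt N .$$
Here $L$ does not depend on $\delta$. For small $\delta$ this contradicts (17). ∎

### 2.6 Sequence Generator

Theorem 1 also decides whether the network can replay the cycle $\xi^1\to\cdots\to\xi^P\to\xi^1$ exactly. In (2), and in the definitions of $K_\mu$ and $X$, replace $\xi_i^\mu$ by $\xi_i^{\mu+1}$ and the condition $i\in S_\mu$ by $i\in S_{\mu+1}$. Since $i\notin\partial i$, the nonzero entries of $X$ are still independent and uniform, so the proof is unchanged.

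## 3. Different Firing Rates and Dilution

We now evaluate the load for finitely many activity levels $a_l\in(0,1)$, with $(\alpha_l+o(1))N$ patterns and a threshold $H_l>0$ at level $l$, where $\alpha_l>0$. Let every neuron have $n$ inputs, with $n/N$ bounded away from zero. We call the family *balanced* if the following hold uniformly as $N\to\infty$:

- Each set of level $l$ contains $(a_l+o(1))n$ inputs of each neuron.
- Each neuron lies in a fraction $a_l+o(1)$ of the sets of level $l$.
- Each pair of neurons lies in a fraction $a_l^2+o(1)$ of them.

Independent firing gives a balanced family with probability tending to one. No condition is imposed on higher correlations. Define
$$\gamma_\kappa(a,\omega)=a\,\gamma_{\rm on}((1+\kappa)\omega)+(1-a)\,\gamma_{\rm off}((1-\kappa)\omega).$$

**Theorem 2.** *For a balanced family, uniformly in $i$,*

$$\Lambda_i=\frac Nn\,\inf_{0<s\le R}\ \sum_l\alpha_l\,\gamma_\kappa\Big(a_l,\frac{H_l}{s\sqrt{a_l}}\Big)+o(1).\tag{18}$$

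*Proof.* Divide the patterns into classes $E$ according to their level and to whether they contain $i$. Let $a_E$ and $d_E$ be the activity level and the function $d_\mu$ of the class. Every input lies in $(a_E+o(1))|E|$ of its sets.

Let $b$ satisfy the constraints in (6) for some $\lambda$, and put $s=n^{-1/2}\sum_j\sqrt{q_j}\in(0,R]$. Let $B_E$ and $\sigma_E$ be the class averages of $B_\mu$ and $\sigma_\mu$. Averaging the inequality $\sigma_\mu\ge|I_\mu|^{-1/2}\sum_{j\in I_\mu}\sqrt{q_j}$ gives $\sigma_E\ge\sqrt{a_E}\,s'$ for some $s'=(1-o(1))s$. By convexity and monotonicity, $d_E(\sqrt{a_E}\,s')\le\sqrt\lambda B_E$.

The Cauchy–Schwarz inequality gives
$$q_j\ge(1-o(1))\sum_E\frac{(\sum_{\mu\in E}b_{\mu j})^2}{a_E|E|}.$$
Taking square roots, summing over $j$ and using Minkowski's inequality, we obtain $s^2\ge(1-o(1))\sum_E|E|B_E^2/(a_En)$. Consequently,
$$\lambda\ge(1-o(1))\sum_E\frac{|E|}{n}\,\frac{d_E(\sqrt{a_E}\,s')^2}{a_Es'^2},$$
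which is the lower bound in (18).

Conversely, fix $s\le R$ and let $\lambda$ exceed the expression in (18), evaluated at this $s$, by a fixed positive amount. Take
$$b_{\mu j}=\frac{d_E(\sqrt{a_E}\,s)}{\sqrt\lambda\,a_En}\qquad(\mu\in E).$$
For large $N$ we have $q_j\le(1-c)s^2/n$. Hence $\|b\|\le R$ and $\sigma_\mu\le\sqrt{a_E}\,s$, while $\sqrt\lambda B_\mu=(1+o(1))d_E(\sqrt{a_E}\,s)$. This gives the upper bound. ∎

Dilution thus multiplies the capacity by exactly the connectivity $n/N$. From now on in this section, take full connectivity and $\kappa=0$. For a single level, the capacity with the best threshold is

$$\alpha_c(a)=\frac1{\inf_{\omega>0}\gamma_0(a,\omega)}\sim\frac1{a|\ln a|}\qquad(a\to0).\tag{19}$$

The asymptotic form follows from (5). The choice $\omega^2=|\ln a|$ gives $\gamma_0\le a(|\ln a|+2)$. If $\omega^2\le(1-\varepsilon)|\ln a|$, the silent term is much larger than $a|\ln a|$. Otherwise the firing term is at least $(1-\varepsilon)a|\ln a|$.

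For several levels, Theorems 1 and 2 give the following capacity regions:

$$\text{threshold adjusted to the activity:}\qquad\sum_l\frac{\alpha_l}{\alpha_c(a_l)}<1,\tag{20}$$

$$\text{one fixed threshold:}\qquad\inf_{\omega>0}\sum_l\alpha_l\,\gamma_0\big(a_l,\omega/\sqrt{a_l}\big)<1.\tag{21}$$

Inside each region, suitable thresholds allow storage with probability tending to one. When the reverse strict inequality holds, storage fails for every fixed $R$ and every choice of thresholds of that kind.

To compare the regions, let $a_l=u_la$ with $\max_lu_l=1$, and let $\alpha_l=\lambda_l/(a|\ln a|)$. Keep $u_l,\lambda_l>0$ fixed as $a\to0$. By (19), the left side of (20) tends to $\sum_lu_l\lambda_l$. In (21), put $\omega^2=xa|\ln a|$. The firing terms contribute $x\sum_l\lambda_l+o(1)$. The silent terms vanish for $x\ge1$ and diverge for $x\le1-\varepsilon$. The limiting regions are therefore

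$$\sum_lu_l\lambda_l<1\quad\text{(adjusted)},\qquad\qquad\sum_l\lambda_l<1\quad\text{(fixed)}.$$

For the Hebb rule, it was found in [2] that every pattern uses the same share of the capacity, whatever its activity. We see that with a fixed threshold, in the sparse limit, this remains true for the best weakly coupled synapses. With an adjusted threshold, a pattern instead costs an amount proportional to its entropy $a_l|\ln a_l|$. An asymptotically optimal threshold is $\sqrt{|\ln a_l|}$ times the noise amplitude $s\sqrt{a_l}$. This has the form of the self-control rule [21], which was used in [2] to enlarge basins.

## 4. Correlated Firing

### 4.1 The Best Family

The logarithm in (19) comes from keeping silent neurons below threshold. One might hope to remove it by arranging the firing sets in modules or hierarchies. The next theorem shows that this is impossible under weak coupling, and that even the leading constant cannot be improved.

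**Theorem 3.** *Let $P=\alpha N$ and $|S_\mu|\ge aN$ for all $\mu$. For $0<\beta\le1/4$, define $\omega_\beta$ by $\gamma_{\rm off}(\omega_\beta)=2\beta$. Then, for all connections, thresholds, margins and $R$,*

$$\Lambda\ge\min\{2,\ (\alpha-1/\beta)\,a\,\omega_\beta^2\}.\tag{22}$$

*In particular, for every $\varepsilon>0$ there is $a_0(\varepsilon)$ such that, for fixed $a<a_0$, every such family satisfying (4) with $\alpha\ge(1+\varepsilon)/(a|\ln a|)$ can be stored under (3) only with exponentially small probability.*

*Proof.* A positive margin only increases the load, so take $\kappa=0$. We first construct weights on the patterns that compensate for uneven use of the neurons.

Fix $\rho,\eta>0$. Let $f$ be a continuous function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[1+\eta,\infty)$. For $\pi_\mu\ge0$, put
$$p_j=\rho+\sum_{\mu:\,j\in S_\mu}\pi_\mu,\qquad T_\mu=\sum_{j\in S_\mu}\frac1{p_j}.$$
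Brouwer's theorem, applied on the box $0\le\pi_\mu\le\beta/(NH_\mu^2)$, gives a solution of
$$\pi_\mu=\frac{\beta}{T_\mu}\,f\Big(\frac{T_\mu}{NH_\mu^2}\Big).$$
It satisfies $\sum_\mu\pi_\mu T_\mu=\sum_j(1-\rho/p_j)\le N$. Therefore

$$\pi_\mu T_\mu\le\beta,\qquad\sum_\mu\pi_\mu H_\mu^2\le1,\qquad\#\{\mu:T_\mu\ge(1+\eta)NH_\mu^2\}\le N/\beta .\tag{23}$$

Suppose that $\Lambda<\lambda\le2$. Fix $i$ and take $b$ as in (6). By the Cauchy–Schwarz inequality, $B_\mu^2\le T_\mu\sum_jp_jb_{\mu j}^2$. Since $\sum_jp_jq_j=\rho\|b\|^2+\sum_\mu\pi_\mu\sigma_\mu^2$, we obtain

$$\sum_\mu\Big[\frac{d_\mu(\sigma_\mu)^2}{T_\mu}-\lambda\pi_\mu\sigma_\mu^2\Big]\le\lambda\rho R^2 .\tag{24}$$

We bound each bracket from below, using $\lambda\pi_\mu T_\mu\le2\beta\le1/2$.

- If $i\in S_\mu$, then $d_\mu^2\ge H_\mu^2+\sigma_\mu^2/2$ by (5). The bracket is at least $H_\mu^2/T_\mu$.
- If $i\notin S_\mu$ and $\sigma_\mu\ge H_\mu/\omega_\beta$, then $d_\mu^2\ge2\beta\sigma_\mu^2$. The bracket is nonnegative.
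- In the remaining case, the bracket is at least $-\lambda\pi_\mu H_\mu^2/\omega_\beta^2$.

By (23) and (24),
$$\sum_{\mu:\,i\in S_\mu}\frac{H_\mu^2}{T_\mu}\le\lambda\big(\omega_\beta^{-2}+\rho R^2\big).$$
Sum over $i$ and discard the at most $N/\beta$ exceptional patterns in (23). This gives
$$\frac{(\alpha-1/\beta)a}{1+\eta}\le\lambda\big(\omega_\beta^{-2}+\rho R^2\big).$$
Letting $\rho,\eta\to0$ and $\lambda\to\Lambda$ proves (22).

Finally, choose $\beta=a|\ln a|^2$. Then $\omega_\beta^2\sim|\ln a|$ by (5), and $1/\beta=o(1/(a|\ln a|))$. The last assertion follows from Theorem 1(b). ∎

Weak coupling cannot be dropped from the last assertion. Let $M=1/(2a)$ be an integer and let $4M$ divide $N$. Divide half of the neurons into $M$ groups of size $aN$, and take $M$ edge-disjoint perfect matchings on the other half. Each edge $e$ of the $m$-th matching, together with the $m$-th group, forms a firing set. There are $N/(8a)$ such sets.

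For $i$ in that group and $j\in e$, put
$$C_{ij}=\frac H2\,\xi_i^e\overline{\xi_j^e},\qquad C_{ji}=\frac H{aN}\,\xi_j^e\overline{\xi_i^e},$$
and set all other synapses to zero. Every firing neuron receives exactly $H$ times its prescribed state. Every silent neuron receives $H$ times an average of at least two independent phases, which almost surely has modulus less than $H$. All patterns are thus fixed points, at the price of row norms of order $\sqrt N$.

### 4.2 The Worst Family

Take full connectivity and $\kappa=0$. The functions $\gamma_{\rm on}$ and $\gamma_{\rm off}$ are convex, the first increasing and the second decreasing. They cross at a single point $\omega_*$. Put $\alpha_*=1/\gamma_{\rm on}(\omega_*)\approx1.22$.

**Corollary 1.** *Fix $a\in(0,1)$ and $\alpha<\alpha_*a$. With the threshold $H=\omega_*R$, any family of $\alpha N$ firing sets of size at least $aN$ can be stored under (3) with probability tending to one. No common threshold allows a larger constant than $\alpha_*$.*

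*Proof.* Put $k=aN-1$ and $b_{\mu j}=R\sqrt{k/P}/|I_\mu|$. Then $\sigma_\mu\le\|b\|\le R$, so $d_\mu(\sigma_\mu)^2\le R^2/\alpha_*$. Hence $\Lambda\le P/(\alpha_*k)$.

For sharpness, choose $f\in(0,1)$ so that $\omega_*$ minimizes $\gamma_0(f,\cdot)$. Let all sets equal one core of $k=\lceil aN\rceil$ neurons, and add one further neuron $i$ to a fraction $f+o(1)$ of them. At this neuron, $\sigma_\mu=\|b\|$ and $\sum_\mu B_\mu^2\le k\|b\|^2$. Summing the squared constraints in (6) gives $\Lambda_i\ge(1-o(1))P/(\alpha_*k)$. Both claims now follow from Theorem 1. ∎

### 4.3 Comparison with Binary Neurons

A block design is a family of sets of a common size $k$ in which every neuron, and every pair of neurons, occurs equally often. Examples with $k/N\to1/q$ and $P=mN$ are given by $m$ relabeled copies of the hyperplanes of a projective space over $\mathbb F_q$, as its dimension grows.

**Corollary 2.** *Consider block designs with $k/N\to a\in(0,1)$ and $P/N\to\alpha\in(0,\alpha_c(a))$, and fully connected networks satisfying (3). With probability tending to one, an oscillator network stores these sets, with random phases, at a fixed positive margin. In a network of binary neurons, the gap between the smallest firing field and the largest silent field is at most $R/\sqrt{N-1}$ at every neuron.*

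*Proof.* Such designs are balanced. The first claim follows from Theorems 1 and 2 and the continuity of $\gamma_\kappa$ in $\kappa$.

A binary neuron receives the real field $\sum_{j\ne i}C_{ij}\mathbf 1\{j\in S_\mu\}$. Each $j\ne i$ lies in a fraction $(k-1)/(N-1)$ of the sets containing $i$, and in a fraction $k/(N-1)$ of the others. The two mean fields therefore differ by $|\sum_jC_{ij}|/(N-1)\le R/\sqrt{N-1}$. The gap cannot exceed this difference. ∎

## 5. Conclusion

We have studied weakly coupled oscillator networks that store independent uniform phases on $O(N)$ prescribed firing sets of extensive size. In this setting we have proved the following:

- Exact storage, of fixed points or of a sequence, has a sharp transition where the deterministic load (6) equals one.
- As $a\to0$ after $N\to\infty$, the largest capacity over all families with activity at least $a$ is $(1+o(1))/(a|\ln a|)$. Every balanced family of activity $a$ attains it in a fully connected network.
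- For balanced families with several activity levels, the capacity regions are (20) and (21). In the sparse limit, a fixed threshold makes every pattern as costly as the most active one, whereas an adjusted threshold makes its cost proportional to its entropy.
- Spike timing gives a positive margin to families for which weakly coupled binary neurons have a vanishing margin.

We have not determined when these fixed points are attracting, or how the criterion changes if the synaptic matrix must be Hermitian. These questions, and the case of firing sets of size $o(N)$, remain open.
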